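# Ex-Ante Fairness with Private Valuations: A Tight Bayesian Reduction without Money for Independent Types

Claude

*Autonomous unpublished manuscript*

## Abstract

In ex-ante fair optimization, a planner chooses a lottery over outcomes that maximizes an aggregate of the agents' expected utilities. We ask what can be achieved when valuations are private and payments are impossible. Each agent draws a non-negative valuation from a known finite distribution, independently of the others. Her utility is measured in expectation over the lottery and the other agents' valuations.

We prove that, for any finite set of outcomes, every rule can be turned into a Bayesian incentive compatible one that keeps an $e^{-1/e}\approx0.692$ fraction of its Nash welfare. This constant is optimal, already for additive valuations under a cardinality constraint.

The transformation is efficient if values are polynomially bounded and we know a good outcome for each valuation and a worthless outcome for each agent. It then needs only samples from the rule, is exactly incentive compatible, and loses only a further $\varepsilon$. Its expected running time is polynomial in $1/\varepsilon$ and the numbers of agents and possible valuations. Under these assumptions, any $\gamma$-approximation for weighted sums of valuations yields a truthful $(\gamma e^{-1/e}-\varepsilon)$-approximation for Nash welfare.

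Finally, for normalized valuations and every fixed $p\le1$, the worst-case loss in $p$-mean welfare with $n$ agents is $\Theta(n^{|p|/(1+|p|)})$. Nash welfare is therefore the only such mean whose loss is bounded.

## 1 Introduction

Consider a planner who must make one decision on behalf of several agents and wants to treat them fairly. Often no single decision is fair, but a lottery over decisions is. Becker, Kodric, and Vinci (2026) give a general framework for computing such lotteries. It consists of a family $\mathcal S$ of feasible sets, valuations $f_1,\dots,f_n$, and a concave aggregator such as the minimum, the Nash welfare or another $p$-mean. The goal is to maximize the aggregate of the expected values.

A typical application is an information campaign in which an agency can approach $k$ people and wants to reach $n$ communities. The framework assumes that the agency knows whom each community listens to. Usually it has to ask. A community that is already well served can then gain by claiming to be hard to reach, because a fair algorithm favors those who appear badly off. Payments would deter this, but fairness applications rarely allow them. The agency also cannot simply withhold a community's share, since the campaign is public.

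This raises two questions. Which aggregators can still be approximated when valuations must be elicited? And do the approximation algorithms have to be redesigned? We answer both for independently distributed valuations.

**A Framework with Private Valuations.** Let $\mathcal S$ be any finite set of outcomes. Agent $i\in[n]$ has a finite set $\Theta_i$ of *types*. Each type $\theta$ comes with a valuation $f_\theta:\mathcal S\to\mathbb R_{\ge0}$ that is not identically zero. The types $\theta_i\sim\pi_i$ are independent, and the priors $\pi_i$ are known, with positive rational probabilities.

A *rule* $A$ maps each profile of reported types to a lottery over $\mathcal S$. If agent $i$ has type $\theta$, reports $\theta'$, and the others report truthfully, her expected utility is

$$u_i^A(\theta\to\theta'):=\mathbb E_{\theta_{-i}\sim\pi_{-i}}\,\mathbb E_{S\sim A(\theta',\theta_{-i})}[f_\theta(S)].$$

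We write $u_i^A(\theta):=u_i^A(\theta\to\theta)$. The rule is *Bayesian incentive compatible* (BIC), or *truthful*, if $u_i^A(\theta)\ge u_i^A(\theta\to\theta')$ for all $i,\theta,\theta'$.

Let $\mathbb E_\mu$ denote the average over pairs $(i,\theta)$ with weights $\pi_i(\theta)/n$. For $p\le1$, $p\ne0$, the *$p$-mean welfare* and the *Nash welfare* are

$$W_p(A):=\big(\mathbb E_\mu[(u^A)^p]\big)^{1/p},\qquad W_0(A):=\exp\big(\mathbb E_\mu[\ln u^A]\big).\tag{1}$$

We also set $W_{-\infty}(A):=\min_{i,\theta}u_i^A(\theta)$. Our benchmark $\mathrm{opt}_p$ is the maximum of $W_p$ over all rules, truthful or not.

If every agent has a single type, (1) is the usual ex-ante objective. In general, $W_0$ is the generalized Nash product of Harsanyi and Selten (1972) with disagreement value zero. Myerson (1979) proposed maximizing this product over BIC rules. For independent types and non-negative valuations, we determine the worst-case cost of that restriction.

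**Remark 1.1.** *In (1), an agent evaluates a rule knowing her own type but not those of the others. This is often called the interim stage. Both our rules and the benchmark are evaluated in this way, and we make no claim about each realized profile. By Jensen's inequality, $\mathrm{opt}_0$ is at least the geometric mean, over profiles, of the optimal ex-ante Nash welfare under complete information.*

## 2 Settings, Contribution and Techniques

Our general results hold for any outcome set. We apply them to the three settings of Becker, Kodric, and Vinci (2026).

- In *Setting 1*, outcomes are sets of at most $k$ elements, and valuations are monotone submodular.
- In *Setting 2*, the family $\mathcal S$ is arbitrary, and an oracle approximately maximizes weighted sums of valuations.
- In *Setting 3*, outcomes assign items to $n\ge2$ agents, each with a monotone submodular valuation of her own bundle.

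In Settings 1 and 3 we take $f_\theta(\emptyset)=0$. Table 1 summarizes the results.

| Goal | Guarantee of a BIC rule | Optimality |
|---|---|---|
| Nash welfare | $e^{-1/e}\cdot\mathrm{opt}_0$ | tight |
| Proportional fairness | factor $2$ | tight |
| $p$-mean, normalized valuations | $\frac14n^{-\lvert p\rvert/(1+\lvert p\rvert)}\cdot\mathrm{opt}_p$ | tight order for fixed $p$ |
| Nash welfare, efficient, Setting 2 | $(\gamma e^{-1/e}-\varepsilon)\cdot\mathrm{opt}_0$ | tight for $\gamma=1$ |
| Nash welfare, efficient, Settings 1 and 3 | $((1-1/e)e^{-1/e}-\varepsilon)\cdot\mathrm{opt}_0$ | open |

Table 1: Results for independent finite types. "Efficient" means expected time polynomial also in the number of types. The fourth row uses Assumptions 1 and 2 below.

**A Reduction without Money.** In Section 3, we turn any rule $A$ into a BIC rule $M$ with $W_0(M)\ge e^{-1/e}W_0(A)$. The guarantee holds for each agent separately, so it also covers unequal entitlements.

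The Bayesian assumption avoids a classical obstacle. On the unrestricted domain with at least three outcomes, a unanimous rule that is truthful in dominant strategies is a random dictatorship, up to tie-breaking (Gibbard 1977; Hylland 1980). Random dictatorship guarantees only a $1/n$ fraction of the optimal Nash welfare.

Better dominant-strategy rules exist in special domains. For divisible private goods, Cole, Gkatzelis, and Goel (2013) obtain $1/e$ by discarding part of each share. For one-sided matching, Abebe et al. (2020) lose a factor $2^{O(\sqrt{\log n})}$. These rules need no prior, so their guarantees are incomparable with ours. Jackson and Sonnenschein (2007) remove incentive constraints in the limit by linking many independent copies of a decision. We have only one decision.

Our construction follows the Bayesian reductions *with* money (Hartline and Lucier 2010; Bei and Huang 2011; Hartline, Kleinberg, and Malekian 2011). They replace each report by a *surrogate* type with the same distribution and sell the surrogates to the types. We allocate the surrogates in a pseudo-market (Hylland and Zeckhauser 1979) whose buyers are the possible types of a single agent. The constant comes from the argument by which Garg, Tao, and Végh (2025) bound the Nash welfare of competitive equilibria. To our knowledge, no general constant-factor reduction without money was known for a single decision.

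**Exact Truthfulness in Polynomial Time.** Two obstacles stand between this construction and an algorithm. Pseudo-market equilibria are PPAD-hard to approximate (Chen et al. 2022), and the value of a surrogate can only be estimated. The first is avoidable, because the consequences of equilibrium that we need form a convex program. The second is more serious, since an arbitrarily small estimation error can give a nearly indifferent type a reason to lie.

Dughmi et al. (2021) solve the analogous problem using exact sampling from Gibbs distributions together with payments. In Section 4, we use their sampler and show that the pseudo-market leaves only an inverse-polynomial amount to be paid. An amount this small can be paid as probability of choosing the outcome alone. A rarely used branch also takes the place of payments in the work of Nissim, Smorodinsky, and Tennenholtz (2012), where each agent has little influence on the objective. We need no such condition.

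In Section 5, we combine the reduction with a greedy algorithm. Our oracle only receives non-negative weights, so submodularity is preserved. In contrast, the reduction of Cai, Daskalakis, and Weinberg (2013) for optimizing over BIC mechanisms uses virtual valuations with negative coefficients.

**Other Aggregators.** In Section 6, we prove that the constants $e^{-1/e}$ and $2$ are optimal. We also determine the order of the loss for every $p$-mean. One rule attains all of these orders simultaneously. The passage from proportional fairness to $p$-means uses Hölder's inequality, much as in the online analysis of Huang et al. (2025).

**Some Preliminaries.** Let $T\ge2$ bound the size of every $\Theta_i$. For a matrix $X$, we write $X_\theta$ for row $\theta$. We read $0/0$ as $0$. A *$v$-coin* shows heads with probability $v$, where $v$ need not be known. We use three published results.

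**Fact 2.1** (Hylland and Zeckhauser 1979). *Let $D$ buyers have values for $D$ goods. There are non-negative prices and a doubly stochastic matrix in which each buyer's row is a best lottery for her among those with expected price at most $1$.*

**Fact 2.2** (Dughmi et al. 2021). *Given $\lambda\ge1$ and coins with biases $v_1,\dots,v_T$, one can sample $t$ with probability exactly proportional to $e^{\lambda v_t}$ in expected time $\mathrm{poly}(T,\lambda)$.*

**Fact 2.3** (Huber 2016). *Given $C>1$, $\kappa>0$ and a $v$-coin with $Cv\le1-\kappa$, one can simulate a $Cv$-coin exactly with $O(C/\kappa)$ flips in expectation.*

**Assumptions on the Input.** Only Sections 4 and 5 use the following assumptions. Valuations are given by value oracles, and priors are given explicitly.

1. We know a number $\Phi$ with $f_\theta\le\Phi$ for all types $\theta$. For each type we also know an outcome $S_\theta$ with $f_\theta(S_\theta)\ge1$.
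2. For each agent $i$, we know an outcome $O_i$ with $f_\theta(O_i)=0$ for all $\theta\in\Theta_i$.

Assumption 1 corresponds to the first input assumption of Becker, Kodric, and Vinci (2026). Assumption 2 holds whenever doing nothing is feasible and worthless. Oracle calls, operations on real numbers and uniform draws from $[0,1]$ have unit cost. Polynomial dependence on the encoding length of the priors is implicit.

## 3 Surrogate Markets

In this section, we prove the reduction without regard to running time.

**Theorem 3.1.** *For independent finite types and every rule $A$, there is a BIC rule $M$ such that every agent $i$ satisfies*

$$\mathbb E_{\theta\sim\pi_i}[\ln u_i^M(\theta)]\ge\mathbb E_{\theta\sim\pi_i}[\ln u_i^A(\theta)]-\frac1e
\qquad\text{and}\qquad
\mathbb E_{\theta\sim\pi_i}\!\left[\frac{u_i^A(\theta)}{u_i^M(\theta)}\right]\le2.$$

*In particular, $W_0(M)\ge e^{-1/e}W_0(A)$.*

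We first consider one agent. In the following lemma, $V_{\theta s}$ represents the value to type $\theta$ of being treated as type $s$.

**Lemma 3.2.** *Let $\pi$ be a positive rational distribution on a finite set $\Theta$, and let $V\in\mathbb R_{\ge0}^{\Theta\times\Theta}$. There are a row-stochastic matrix $X$ and numbers $r_\theta\ge1$ such that:*

1. *$\pi X=\pi$;*
2. *$\langle X_\theta,V_\theta\rangle\ge\langle X_t,V_\theta\rangle$ for all $\theta,t\in\Theta$;*
3. *$\langle X_\theta,V_\theta\rangle\ge V_{\theta\theta}/r_\theta$ for all $\theta$, where $\mathbb E_\pi[\ln r_\theta]\le1/e$ and $\mathbb E_\pi[r_\theta]\le2$.*

*Proof.* Let $D$ be a common denominator of $\pi$. Create $D\pi_\theta$ buyers of type $\theta$ and $D\pi_s$ goods of kind $s$, with values $V_{\theta s}$. Apply Fact 2.1. Let $X_{\theta s}$ be the probability of receiving a good of kind $s$, averaged over the buyers of type $\theta$.

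All goods are fully allocated, which gives (1). All buyers choose from the same budget set. Hence $\langle X_\theta,V_\theta\rangle$ is the largest value of an affordable lottery for type $\theta$, which gives (2).

The average price of a good equals the average spending of a buyer, so it is at most $1$. Let $P_0\le1$ be the lowest price, and let $P_s$ be the average price of kind $s$. If $P_0=1$, every price is $1$ and every lottery is affordable, so (3) holds with $r_\theta=1$. Otherwise, define

$$c_\theta:=\frac{P_\theta-P_0}{1-P_0},\qquad r_\theta:=\max\{1,c_\theta\}.$$

Then $c_\theta\ge0$ and $\mathbb E_\pi[c_\theta]\le1$. Consider the lottery that takes a uniform good of kind $\theta$ with probability $1/r_\theta$ and a cheapest good otherwise. Its price is $P_0+(1-P_0)c_\theta/r_\theta\le1$. Since values are non-negative, it is worth at least $V_{\theta\theta}/r_\theta$ to type $\theta$. The inequalities $\ln r_\theta\le c_\theta/e$ and $r_\theta\le1+c_\theta$ complete the proof of (3). □

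*Proof of Theorem 3.1.* For each agent $i$, apply Lemma 3.2 to $\pi_i$ and $V^i_{\theta s}:=u_i^A(\theta\to s)$, obtaining $X^i$. On reports $\theta_1,\dots,\theta_n$, the rule $M$ independently draws surrogates $s_i\sim X^i_{\theta_i}$ and runs $A(s_1,\dots,s_n)$.

If the agents other than $i$ are truthful, then (1) and independence give $s_{-i}\sim\pi_{-i}$. Therefore $u_i^M(\theta\to\theta')=\langle X^i_{\theta'},V^i_\theta\rangle$. Now (2) says that $M$ is BIC, and (3) gives both bounds. □

The second bound can be achieved against all rules at once.

**Corollary 3.3** (Proportional fairness). *For independent finite types, there is a BIC rule $M$ with $\mathbb E_\mu[u^A/u^M]\le2$ for every rule $A$.*

*Proof.* The rules and the BIC rules form non-empty polytopes. For $\delta>0$, the function $h_\delta(M,A):=\mathbb E_\mu[u^A/(u^M+\delta)]$ is continuous, convex in $M$ and linear in $A$. By Theorem 3.1 and the minimax theorem, some BIC rule $M_\delta$ satisfies $h_\delta(M_\delta,A)\le2$ for all $A$.

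Let $M$ be a limit point of $M_\delta$ as $\delta\to0$. Since $h_\delta$ is non-increasing in $\delta$, we have $h_{\delta'}(M,A)\le2$ for every $\delta'>0$. Now let $\delta'\to0$. □

In particular, a coalition of $j$ agents that controls a $j/n$ share of the probability cannot use it to more than double the utility of every type of every member.

## 4 Exact Truthfulness from Samples

We now access $A$ only by sampling outcomes on profiles of our choice.

**Theorem 4.1.** *Assume independent finite types and Assumptions 1 and 2. For every rule $A$ and $\varepsilon>0$, there is an exactly BIC rule $M$ such that every agent $i$ satisfies*

$$\mathbb E_{\pi_i}[\ln u_i^M]\ge\mathbb E_{\pi_i}[\ln u_i^A]-\frac1e-\varepsilon
\qquad\text{and}\qquad
\mathbb E_{\pi_i}[u_i^A/u_i^M]\le2+\varepsilon.$$

*Given sample access to $A$, an outcome of $M$ can be sampled in expected time $\mathrm{poly}(n,T,\Phi,1/\varepsilon)$.*

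It suffices to prove the bounds with error $O(\varepsilon)$ for rational $\varepsilon\le1/10$. Set

$$\eta:=\frac\varepsilon n,\quad
\rho:=\frac{\eta}{4(1-\varepsilon)\Phi},\quad
\zeta:=\frac{\eta}{4T^2},\quad
\tau:=\frac{\rho\zeta}{5T},\quad
\delta:=\frac{\zeta\tau}4,\quad
N:=\left\lceil\frac{4T^2}{\eta^3}\right\rceil.$$

### 4.1 Algorithm

The following objects are built separately for each agent $i$, whose index we mostly omit. All preprocessing takes place before the reports are read.

**The Urn.** Choose integers $N_s$ for $s\in\Theta$ with

$$\sum_sN_s=N,\qquad N_s\ge(1-2\eta)N\pi_s+\eta N/T.\tag{2}$$

This is possible because the lower bounds sum to at most $(1-\eta)N$ and $\eta N\ge T$. The urn contains $N_s$ balls of kind $s$. Put $\sigma_s:=N_s/N$. The agent's surrogate will have distribution exactly $\sigma$.

**Values.** Let $S_\theta^+$ maximize $f_\theta$ among the outcomes $\{S_t:t\in\Theta\}$, and put $m_\theta:=f_\theta(S_\theta^+)\ge1$. Define

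$$V_{\theta s}:=\frac{\mathbb E_{s_{-i}\sim\sigma_{-i}}\,\mathbb E_{S\sim A(s,s_{-i})}[f_\theta(S)]}{\Phi m_\theta}\in[0,1].$$

One sample from $A$ lets us flip a $V_{\theta s}$-coin. Let $\tilde V_{\theta s}$ be $\rho/2$ plus the mean of $\lceil T^2/(\varepsilon\delta^2)\rceil$ such flips. Call the agent's estimates *good* if $|\tilde V_{\theta s}-\rho/2-V_{\theta s}|\le\delta$ for all $\theta,s$. By Chebyshev's inequality and a union bound, they are good with probability at least $1-\varepsilon$.

**The Menu.** For a row-stochastic matrix $X$, write $Y_{\theta t}:=\langle X_t,V_\theta\rangle$ and $\tilde Y_{\theta t}:=\langle X_t,\tilde V_\theta\rangle$. Compute such a matrix satisfying

$$\pi X=\pi,\qquad\tilde Y_{\theta\theta}\ge\tilde Y_{\theta t}\quad\text{for all }\theta,t,\tag{3}$$

$$\mathbb E_\pi\big[\ln(\tilde V_{\theta\theta}/\tilde Y_{\theta\theta})\big]\le\frac1e+\varepsilon,\qquad
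\mathbb E_\pi\big[\tilde V_{\theta\theta}/\tilde Y_{\theta\theta}\big]\le2+\varepsilon.\tag{4}$$

By Lemma 3.2 applied to $\tilde V$, this system is feasible even without the terms $\varepsilon$. Each $\tilde Y_{\theta\theta}$ is linear in $X$ and lies in $[\rho/2,2]$. On this interval, replace $-\ln y$ and $1/y$ by rational convex piecewise-linear upper bounds with error at most $\varepsilon/4$. Polynomially many pieces suffice. Thus $X$ can be found by linear programming.

**Choices and Rewards.** For $w\in\mathbb R^\Theta$, let

$$L(w):=\tau\ln\sum_te^{w_t/\tau},\qquad \mathrm{soft}(w):=\nabla L(w).$$

Thus $\mathrm{soft}(w)$ is the distribution proportional to $e^{w_t/\tau}$. If $H$ denotes entropy, then $L(w)$ is the maximum of $\langle x,w\rangle+\tau H(x)$ over distributions $x$, attained at $\mathrm{soft}(w)$.

Compute the bonus vector $b$ of Lemma 4.2 below, and define

$$x_\theta:=\mathrm{soft}(Y_\theta+b),\qquad R(x):=\langle b,x\rangle+\tau H(x).$$

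It follows that

$$x_\theta\text{ maximizes }\langle x,Y_\theta\rangle+R(x)\text{ over all distributions }x.\tag{5}$$

The distribution $x_\theta$ is defined by the true values $Y_\theta$, which the algorithm never computes. A *request of type $\theta$* is obtained by drawing $t\sim x_\theta$ and then $s\sim X_t$.

**Drawing a Surrogate.** The agent joins a queue at a uniform position $J\in[N]$. Each earlier position is held by a simulated agent with an independent type from $\pi$. Everyone makes a request, and the real agent's request uses her reported type.

The urn is *open* as long as it contains a ball of every kind. In queue order, each agent removes the ball she requested if the urn is open. Otherwise she removes the first remaining ball in a fixed order. The kind of the real agent's ball is her surrogate.

Let $a$ be the probability that the urn is open at position $J$. Neither this event nor the ball received from a closed urn depends on her report.

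> **Algorithm 1:** $\varepsilon$-`truthful`$(A)$ on reports $\theta_1,\dots,\theta_n$
>
> 1. For every agent, compute $\sigma$, $\tilde V$, $X$ and $b$.
> 2. With probability $1-\varepsilon$ (*main branch*), draw all surrogates independently and return a sample from $A(s_1,\dots,s_n)$.
> 3. Otherwise (*reward branch*), choose a uniform agent $i$ and simulate her queue.
>    - If her urn is open, flip a coin of bias $(\rho+R(x_{\theta_i}))/(4\rho)$. If it is closed, flip a coin of bias $1/4$.
>    - Return $S^+_{\theta_i}$ on heads and $O_i$ on tails.

### 4.2 Truthfulness and Approximation Guarantee

**Small Bonuses Suffice.** Nearly indifferent types may crowd into menu entries that other types need. The bonuses correct this. They must be small, because the reward branch has to pay for them.

**Lemma 4.2.** *For any estimates, good or not, one can compute in polynomial time a vector $b\ge0$ with*

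$$\max_tb_t+\tau\ln T\le\rho
\qquad\text{and}\qquad
\Big\|\sum_\theta\pi_\theta\,\mathrm{soft}(\tilde Y_\theta+b)-\pi\Big\|_2\le\zeta.$$

*In particular, $0\le R(x)\le\rho$ for every distribution $x$.*

*Proof.* Define $G(b):=\sum_\theta\pi_\theta L(\tilde Y_\theta+b)-\langle\pi,b\rangle$. The vector in the second bound is $\nabla G(b)$.

Since $L(w)\ge w_\theta$, we have $G(b)\ge\sum_\theta\pi_\theta\tilde Y_{\theta\theta}$ for every $b$. By (3), we also have $G(0)\le\sum_\theta\pi_\theta\tilde Y_{\theta\theta}+\tau\ln T$. Thus $G$ can fall by at most $\tau\ln T$ from its value at $0$.

Start at $b=0$ and repeat $b\leftarrow b-\tau\nabla G(b)$ while $\|\nabla G(b)\|_2>\zeta$. The Hessian of $G$ is at most $I/\tau$, so a step decreases $G$ by at least $\tau\|\nabla G(b)\|_2^2/2$. This is at least $\tau\zeta^2/2$, and also at least $\zeta/2$ times the length of the step. Hence there are at most $2\ln T/\zeta^2$ steps, of total length at most $\ell:=2\tau\ln T/\zeta$.

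Finally, add $\ell$ to every coordinate, which leaves the gradient unchanged. Then $b\ge0$ and $\max_tb_t+\tau\ln T\le5\tau\ln T/\zeta\le\rho$. □

**The Surrogate Distribution.** From now on, fix the result of the preprocessing. Estimation errors can close an urn early, but they cannot change the distribution of its output.

**Lemma 4.3.** *If an agent's report has distribution $\pi$, her surrogate has distribution exactly $\sigma$. If her estimates are good, then $a\ge1-3\eta$.*

*Proof.* Put $d:=\sum_\theta\pi_\theta x_\theta$ and $\nu:=dX$. Extend the queue to all $N$ positions with simulated agents. The $N$ requests are then independent samples from $\nu$, and they are independent of $J$. Every ball is removed exactly once. Therefore the ball at position $J$ is uniform, and its kind has distribution $\sigma$.

Suppose the estimates are good. Up to a common shift, the coordinates of $Y_\theta$ and $\tilde Y_\theta$ differ by at most $\delta$. Thus $x_\theta$ and $\mathrm{soft}(\tilde Y_\theta+b)$ agree coordinatewise up to a factor $e^{2\delta/\tau}=e^{\zeta/2}\le1+\zeta$. By $\pi X=\pi$ and Lemma 4.2,

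$$\|\nu-\pi\|_1\le\|d-\pi\|_1\le(1+\sqrt T)\zeta\le\frac{\eta}{2T}.$$

Let $Z_s$ count the requests for $s$ in the first $\lfloor(1-2\eta)N\rfloor$ positions. By (2), $\mathbb E[Z_s]\le N_s-\eta N/(2T)$. Its variance is at most $N\nu_s$, so Chebyshev's inequality gives

$$\Pr[Z_s\ge N_s]\le\frac{4T^2\nu_s}{\eta^2N}\le\eta\nu_s.$$

With probability at least $1-\eta$, these positions exhaust no kind. In that case the urn is open for all $J\le\lfloor(1-2\eta)N\rfloor+1$. Hence $a\ge(1-\eta)(1-2\eta)\ge1-3\eta$. □

**Incentives.** The reward branch contributes precisely the term $R$ in (5).

**Lemma 4.4.** *For every result of the preprocessing, the resulting rule is BIC, and its utilities satisfy*

$$u(\theta)\ge(1-\varepsilon)\Phi m_\theta\,(aY_{\theta\theta}+\rho).$$

*Proof.* Let agent $i$ have type $\theta$ and report $\theta'$, while the others are truthful. By Lemma 4.3 and independence, their surrogates have distribution $\sigma_{-i}$. The main branch with her urn open therefore contributes $(1-\varepsilon)a\Phi m_\theta\langle x_{\theta'},Y_\theta\rangle$ to her utility.

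Her own reward branch occurs with probability $\eta$ and contributes

$$\eta\cdot\frac{\rho+aR(x_{\theta'})}{4\rho}\cdot f_\theta(S^+_{\theta'})
=(1-\varepsilon)\Phi\big(\rho+aR(x_{\theta'})\big)f_\theta(S^+_{\theta'}).$$

The remaining cases are the main branch with her urn closed and the other agents' reward branches. Together they contribute an amount $K_\theta\ge0$ that does not depend on $\theta'$. Since $f_\theta(S^+_{\theta'})\le m_\theta$ and $R\ge0$, we obtain

$$u(\theta\to\theta')\le(1-\varepsilon)\Phi m_\theta\Big(a\big(\langle x_{\theta'},Y_\theta\rangle+R(x_{\theta'})\big)+\rho\Big)+K_\theta,$$

with equality for $\theta'=\theta$. By (5), the right-hand side is largest at $\theta'=\theta$. This proves truthfulness. Comparing $x_\theta$ in (5) with the point mass on $\theta$ gives the lower bound. □

**Exact Sampling.** It remains to implement the random choices that depend on the unknown values.

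**Lemma 4.5.** *For every type $\theta$, one can sample from $x_\theta$ and flip a coin of bias $(\rho+R(x_\theta))/(4\rho)$, both exactly and in expected polynomial time.*

*Proof.* Drawing $s\sim X_t$ and flipping a $V_{\theta s}$-coin gives a $Y_{\theta t}$-coin. Put $w:=Y_\theta+b$. Since $b_t\in[0,1]$, we can also flip a $(zw_t/2)$-coin for any $z\in[0,1]$. Fact 2.2 with $\lambda=2/\tau$ then samples from $\mathrm{soft}(zw)$. The case $z=1$ gives $x_\theta$.

For the second claim, we use the integral formula that underlies the usual payment identity. Writing $R:=R(x_\theta)$, we have

$$R=L(w)-\langle x_\theta,Y_\theta\rangle
=\tau\ln|\Theta|+\int_0^1\langle\mathrm{soft}(zw),w\rangle\,dz-\langle x_\theta,Y_\theta\rangle.$$

Draw a uniform $z\in[0,1]$, then $t\sim\mathrm{soft}(zw)$ and $t'\sim x_\theta$. Let $C$ and $C'$ be flips of a $Y_{\theta t}$-coin and a $Y_{\theta t'}$-coin. The variable

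$$Q:=\tau\ln|\Theta|+b_t+C-C'$$

has mean $R$, and it lies in $[-1,2]$ by Lemma 4.2. Returning heads with probability $(2-Q)/3$ therefore gives a $((2-R)/3)$-coin.

Apply Fact 2.3 with multiplier $3/(2+\rho)$. The new bias is $(2-R)/(2+\rho)\le1-\rho/3$. Exchanging heads and tails gives bias $(\rho+R)/(2+\rho)$. Apply Fact 2.3 again with multiplier $(2+\rho)/(4\rho)$. The final bias is $(\rho+R)/(4\rho)\le1/2$. Each application uses $O(1/\rho)$ flips in expectation. □

*Proof of Theorem 4.1.* Let $M$ be Algorithm 1, including its preprocessing. The running time follows from Lemmas 4.2 and 4.5. By Lemma 4.4, $M$ is a mixture of BIC rules whose weights do not depend on the reports. Hence $M$ is BIC.

Fix an agent whose estimates are good. Since $\delta\le\rho/2$, we have $Y_{\theta\theta}+\rho\ge\tilde Y_{\theta\theta}$ and $\tilde V_{\theta\theta}\ge V_{\theta\theta}$. By (2), $\sigma_{-i}\ge(1-2\eta)^{n-1}\pi_{-i}$ pointwise. Consequently, $\Phi m_\theta\tilde V_{\theta\theta}\ge(1-2\varepsilon)u^A(\theta)$. Lemmas 4.3 and 4.4 now give

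$$u(\theta)\ge(1-\varepsilon)(1-3\varepsilon)\Phi m_\theta\tilde Y_{\theta\theta}
\ge(1-6\varepsilon)\,u^A(\theta)\,\frac{\tilde Y_{\theta\theta}}{\tilde V_{\theta\theta}}.$$

Averaging over the preprocessing yields

$$u^M(\theta)\ge(1-7\varepsilon)\,u^A(\theta)\,\mathbb E\big[\tilde Y_{\theta\theta}/\tilde V_{\theta\theta}\ \big|\ \text{good}\big].$$

Apply Jensen's inequality to $-\ln y$ and to $1/y$, and then use (4). The logarithmic loss is at most $1/e+\varepsilon-\ln(1-7\varepsilon)$. The expected ratio is at most $(2+\varepsilon)/(1-7\varepsilon)$. Rescaling $\varepsilon$ completes the proof. □

## 5 Truthful Greedy for Settings 1, 2 and 3

A *$\gamma$-oracle* takes a type profile and weights $\alpha_1,\dots,\alpha_n\ge0$. It returns a possibly random outcome $S$ with

$$\mathbb E\Big[\sum_i\alpha_if_{\theta_i}(S)\Big]\ge\gamma\max_{S'\in\mathcal S}\sum_i\alpha_if_{\theta_i}(S').$$

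**Theorem 5.1.** *Assume independent finite types, Assumptions 1 and 2, and a $\gamma$-oracle. For every $\varepsilon>0$, there is an exactly BIC rule $M$ with*

$$W_0(M)\ge(\gamma e^{-1/e}-\varepsilon)\,\mathrm{opt}_0$$

*that runs in expected time $\mathrm{poly}(n,T,\Phi,1/\varepsilon)$.*

We first construct a good rule while ignoring incentives. The algorithm is a version of the continuous greedy of Becker, Kodric, and Vinci (2026), with one coordinate per agent and type. Because Nash welfare is homogeneous, it preserves the factor $\gamma$.

> **Algorithm 2:** $\varepsilon$-`type_greedy`
>
> 1. Set $K:=\lceil2n\Phi/\varepsilon^2\rceil$, $\delta':=\varepsilon/(4n)$ and $z^0_{i,\theta}:=\Phi/\varepsilon$.
> 2. For $t=1,\dots,K$:
>    - Let $A_t$ be the rule that calls the oracle with weights $\alpha_i=1/z^{t-1}_{i,\theta_i}$.
>    - Compute sample means $\hat u^t$ that are all within $\delta'$ of $u^{A_t}$ with probability at least $1-\varepsilon/K$.
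>    - Set $z^t:=z^{t-1}+\hat u^t+\delta'\mathbf 1$.
> 3. With probability $1-\varepsilon$, run a uniformly chosen $A_t$ on the given profile. Otherwise return $S_{\theta_i}$ for a uniform agent $i$.

**Lemma 5.2.** *For $\varepsilon\in(0,1)$, Algorithm 2 is a polynomial-time rule $A$ with $W_0(A)\ge(1-\varepsilon)^3\gamma\,\mathrm{opt}_0$.*

*Proof.* Values lie in $[0,\Phi]$, so polynomially many samples suffice. With probability at least $1-\varepsilon$, all estimates are accurate. Fix such a run.

Let $\Gamma(z):=\exp(\mathbb E_\mu[\ln z])$, and let $u^*$ be the utilities of an optimal rule. Averaging the oracle guarantee over profiles and applying the AM–GM inequality gives

$$\mathbb E_\mu[u^{A_t}/z^{t-1}]\ge\gamma\,\mathbb E_\mu[u^*/z^{t-1}]\ge\gamma\,\mathrm{opt}_0/\Gamma(z^{t-1}).$$

Coordinatewise, $z^t\ge z^{t-1}+u^{A_t}$ and $u^{A_t}/z^{t-1}\le\varepsilon$. Since $\ln(1+y)\ge(1-\varepsilon)y$ on $[0,\varepsilon]$,

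$$\Gamma(z^t)\ge\Gamma(z^{t-1})\exp\!\Big(\frac{(1-\varepsilon)\gamma\,\mathrm{opt}_0}{\Gamma(z^{t-1})}\Big)
\ge\Gamma(z^{t-1})+(1-\varepsilon)\gamma\,\mathrm{opt}_0.$$

Thus $\Gamma(z^K/K)\ge(1-\varepsilon)\gamma\,\mathrm{opt}_0$.

Let $\bar u$ be the average of the vectors $u^{A_t}$. Then $z^K/K\le\bar u+\Phi/(\varepsilon K)+2\delta'\le\bar u+\varepsilon/n$. Step 3 therefore gives utilities at least $(1-\varepsilon)\bar u+\varepsilon/n\ge(1-\varepsilon)z^K/K$. As $\Gamma$ is monotone, concave and homogeneous, averaging over all runs loses at most one more factor $1-\varepsilon$. □

*Proof of Theorem 5.1.* Apply Theorem 4.1 to the rule of Lemma 5.2 and rescale $\varepsilon$. □

**Corollary 5.3.** *In Settings 1 and 3 with independent finite types, there is an exactly BIC rule with Nash welfare at least $((1-1/e)e^{-1/e}-\varepsilon)\,\mathrm{opt}_0$, where $(1-1/e)e^{-1/e}>0.437$. Its expected running time is polynomial in $n$, $T$, $1/\varepsilon$ and the number of elements.*

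*Proof.* Scaling the valuation of a type affects neither truthfulness nor ratios of Nash welfare.

In Setting 1, scale each type so that its best singleton has value $1$. Take this singleton as $S_\theta$, and set $\Phi=k$ and $O_i=\emptyset$. The greedy algorithm is a $(1-1/e)$-oracle (Nemhauser, Wolsey, and Fisher 1978).

In Setting 3, scale each type so that the set of all items has value $1$. Let $S_\theta$ give all items to the agent concerned, let $O_i$ give them all to another agent, and set $\Phi=1$. The randomized $(1-1/e)$-approximation for submodular welfare (Călinescu et al. 2011) serves as the oracle. □

## 6 The Price of Truthfulness

The lower bounds in this section apply to all BIC rules, regardless of running time.

**Theorem 6.1.** *The constant $e^{-1/e}$ in Theorem 3.1 cannot be increased, and the constant $2$ in Corollary 3.3 cannot be decreased. This holds already in Setting 1 with additive valuations and two independent types per agent.*

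For $p\ne0$, welfare depends on the scale of each valuation. We call an instance *normalized* if $\max_{S\in\mathcal S}f_\theta(S)=1$ for every type. For $p=-\infty$, we read $|p|/(1+|p|)$ as $1$.

**Theorem 6.2.** *Every normalized instance with independent finite types has a BIC rule $M$ such that*

$$\mathrm{opt}_p\le4\,n^{|p|/(1+|p|)}\,W_p(M)\qquad\text{for all }p\in[-\infty,1].$$

*For every fixed $p$, there are normalized instances in Setting 2 on which every BIC rule loses a factor $\Omega(n^{|p|/(1+|p|)})$. The implied constant depends on $p$.*

In each hard instance, agent $i$ has her own element $e_i$. With probability $q$ she is *needy* (type $\mathsf N$) and has valuation $\mathbf 1[e_i\in S]$. Otherwise she is *content* (type $\mathsf C$). We write $y_i:=u_i^M(\mathsf N)$ and $\bar y:=\frac1n\sum_iy_i$.

Let $Z$ be the number of needy agents. Suppose a rule serves as many needy agents as possible, chosen uniformly, up to a capacity of at least $qn$. By symmetry, each needy type then has utility at least

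$$\frac{\mathbb E[\min\{Z,qn\}]}{qn}\ge1-\frac{\mathbb E|Z-qn|}{qn}\ge1-\frac1{\sqrt{qn}}.\tag{6}$$

*Proof of Theorem 6.1.* Fix a rational $q\in(0,1)$ and $\xi>0$, and let $n\to\infty$. The elements are $e_0,e_1,\dots,e_n$, and $k:=\lceil qn\rceil+1$. The content valuation is $\mathbf 1[e_0\in S]+\xi\,\mathbf 1[e_i\in S]$.

Let $A$ choose $e_0$ and serve up to $k-1$ needy agents uniformly. Then $u_i^A(\mathsf C)\ge1$, and $u_i^A(\mathsf N)=1-o(1)$ by (6).

Let $M$ be BIC. It could deter false claims of need by dropping $e_0$, but few agents can have much influence on that one decision. To see this, define

$$\Delta_i:=\Pr[e_0\in S\mid\theta_i=\mathsf C]-\Pr[e_0\in S\mid\theta_i=\mathsf N].$$

The standardized indicators of the events $\theta_i=\mathsf C$ are orthonormal. Their inner products with $\mathbf 1[e_0\in S]$ are $\sqrt{q(1-q)}\,\Delta_i$. Bessel's inequality gives $\sum_i\Delta_i^2\le1/(q(1-q))$. Hence $\frac1n\sum_i|\Delta_i|=o(1)$.

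Truthfulness for the content type gives $y_i\le\Pr[e_i\in S\mid\theta_i=\mathsf C]+\Delta_i/\xi$. Since $y_i=\Pr[e_i\in S\mid\theta_i=\mathsf N]$, it follows that $y_i\le\Pr[e_i\in S]+|\Delta_i|/\xi$. Thus $\bar y\le k/n+o(1)=q+o(1)$.

Content utilities are at most $1+\xi$. By Jensen's inequality,

$$W_0(M)\le(1+\xi)q^q+o(1),\qquad
\mathbb E_\mu[u^A/u^M]\ge1+\frac{1-q}{1+\xi}-o(1).$$

Meanwhile $W_0(A)\ge1-o(1)$. Let $\xi\to0$, and take $q\to1/e$ for the first claim and $q\to0$ for the second. □

*Proof of Theorem 6.2.* **Upper bound.** Let $M$ be the equal mixture of the rule in Corollary 3.3 and random dictatorship. Both are BIC, so $M$ is BIC. Fix a rule $A$, and put $u:=u^A$, $z:=u^M$ and $r:=u/z$. Then $u\le1$, $z\ge1/(2n)$ and $\mathbb E_\mu[r]\le4$.

The case $p=0$ follows from the AM–GM inequality. The case $p=-\infty$ follows from $z\ge1/(2n)$.

For $0<p\le1$, we have $u^p\le u^{p/(1+p)}=(z^p)^{1/(1+p)}r^{p/(1+p)}$. Hölder's inequality gives $W_p(A)\le(4W_p(M))^{1/(1+p)}$. Using $W_p(M)\ge1/(2n)$, we obtain

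$$\frac{W_p(A)}{W_p(M)}\le4^{1/(1+p)}(2n)^{p/(1+p)}\le4n^{p/(1+p)}.$$

For $p=-\beta<0$, we may assume $u>0$, since otherwise $W_p(A)=0$. Then

$$z^{-\beta}\le(2n)^{\beta^2/(1+\beta)}\,r^{\beta/(1+\beta)}\,(u^{-\beta})^{1/(1+\beta)}.$$

Hölder's inequality gives $1/W_p(M)\le(2n)^{\beta/(1+\beta)}\,(4/W_p(A))^{1/(1+\beta)}$. Multiplying by $W_p(A)$ and using $W_p(A)\le1$ proves the bound.

**Lower bound for $p=-\beta<0$.** The feasible sets are $\{e_0,e_i\}$ for $i\in[n]$. The content valuation is $\frac12\mathbf 1[e_0\in S]+\frac12\mathbf 1[e_i\in S]$. For large $n$, let $\ell:=\lceil n^{1/(1+\beta)}\rceil$ and $q:=\ell/n<1$.

Truthfulness for the content type implies $y_i\le\Pr[e_i\in S]$, so $\bar y\le1/n$. By convexity, $\mathbb E_\mu[(u^M)^{-\beta}]\ge qn^\beta$. Therefore $W_p(M)\le q^{-1/\beta}/n\le n^{-\beta/(1+\beta)}$.

Let $A$ serve a uniform needy agent whenever there is one. Then $u_i^A(\mathsf N)=\Pr[Z\ge1]/\ell\ge1/(2\ell)$ and $u_i^A(\mathsf C)\ge1/2$. Hence

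$$\mathbb E_\mu[(u^A)^{-\beta}]\le2^\beta(\ell^{1+\beta}/n+1)=O(1),$$

so $W_p(A)=\Omega(1)$. For $p=-\infty$, take $\ell=1$. Then $W_p(M)\le1/n$ and $W_p(A)\ge1/2$.

**Lower bound for $0<p\le1$.** Let $k:=\lceil n^{1/(1+p)}\rceil$ and $q:=k/n$, with $n$ large enough that $k\ge4$ and $q\le1/2$. Introduce further elements $d_1,\dots,d_n$. A feasible set is either a singleton $\{d_i\}$ or a set of at most $k$ elements $e_i$. The content valuation is $\mathbf 1[d_i\in S]+\frac1k\mathbf 1[e_i\in S]$.

On every feasible set, the $n$ content valuations sum to at most $1$. Thus $(1-q)\sum_iu_i^M(\mathsf C)\le1$, and the average content utility is at most $2/n$. Truthfulness gives $u_i^M(\mathsf C)\ge y_i/k$, so $\bar y\le2q$. By concavity,

$$W_p(M)^p\le q(2q)^p+(2/n)^p=O(n^{-p}).$$

By (6), serving up to $k$ needy agents achieves welfare at least $q^{1/p}/2\ge n^{-1/(1+p)}/2$. The ratio is $\Omega(n^{p/(1+p)})$. For $p=0$, the claimed lower bound is trivial. □

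## 7 Conclusion

With independent finite types and non-negative valuations, Bayesian truthfulness without money costs exactly a factor $e^{1/e}$ in Nash welfare in the worst case. Under Assumptions 1 and 2, a black-box reduction attains this factor up to $\varepsilon$, so existing approximation algorithms can be used unchanged. For every other fixed $p\le1$, the worst-case cost for $p$-mean welfare grows polynomially with the number of agents.

Several questions remain. Our proofs need independence, and we do not know whether the loss is bounded for correlated types. It is also open whether a constant is possible for public outcomes when Nash welfare is evaluated separately on each realized profile. Our running time is polynomial in the number of types, which leaves open succinctly described priors with exponentially many types. Finally, we do not know whether the computational loss $1-1/e$ and the incentive loss $e^{-1/e}$ must multiply in Settings 1 and 3.
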